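# Optimal KKL: The Worst-Case Dimension of Output Predictors for Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An output predictor, in the sense of Janny, Andrieu, Nadri and Wolf, is a contraction that is first driven by the scalar output of a system and then run on its own to forecast that output. We determine how many states it needs, in the worst case, for real-analytic systems of dimension $n\ge2$ on compact invariant sets. The answer is $2n+1$, even when arbitrary nonlinear contractions are allowed. For the lower bound, we build a volume-preserving trigonometric system whose set of outputs is a van Kampen–Flores complex. On this system, every forecaster that passes through a continuous code of dimension $2n$ has a worst-case error bounded away from zero, however long it observes. For the upper bound, we show that every analytic system on a compact invariant set has a Kazantzis–Kravaris/Luenberger (KKL) predictor of dimension $2n+1$ with a globally Lipschitz readout, without any observability assumption. Two examples show that, for $C^1$ contractions, "Lipschitz" cannot be improved to "differentiable" and "analytic" cannot be weakened to "smooth".

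## I. INTRODUCTION

### A. Context

A recurrent forecaster compresses the observed part of a signal into a latent vector, from which it generates the rest. Janny et al. [1] formalized this with two objects: a contraction $\dot z=G(z,y)$, and a readout $\psi(z)$ that replaces $y$ when the measurements stop. Using KKL theory [2], [3], they obtained a linear contraction of dimension $2n+2$ and a continuous readout for any smooth system of dimension $n$ on a compact invariant set. Their error bounds need a Lipschitz readout, which they derived from two observability conditions, following [4]. Other geometric conditions for Lipschitz readouts appear in [5].

Since then, $2n+1$ real filters have been shown to suffice for observers of distinguishable systems [6], and set-valued observers have been developed for indistinguishable ones [7]. Nonlinear contractions, including recurrent networks, are treated under differential observability in [8], [9]. Reservoir computers are identified with the predictors of [1] in [10], where the existence of an exact locally Lipschitz readout is a hypothesis.

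These results leave two questions about the framework of [1]. Could a well-chosen nonlinear contraction always do with far fewer states than KKL? And is observability needed for a Lipschitz readout, given that only the output is to be predicted? For analytic systems, we answer both in the negative.

The closest lower bound we know is due to Sontag [11]. He shows that $2r+1$ experiments suffice, and may be necessary, to identify $r$ parameters of an analytic model, and that sufficiency fails for smooth models. Our setting differs in three ways:

- In [11], each coordinate of the code is a measurement from a prescribed family. Here the code is any continuous function of the observed signal, and it may be tailored to the system.
- The state space lies in $\mathbb R^n$, so its own topology cannot force more than $n$ coordinates. Our obstruction is created by the output map.
- Our upper bound is a Lipschitz estimate, which is stronger than separation of distinguishable states.

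We borrow several ideas. The topological obstruction is the classical one of van Kampen and Flores [12, Ch. 5], and antipodal arguments against continuous encoders are standard in approximation theory [13]. Noetherian arguments on output derivatives are classical in observability [14]. The generic choice of poles follows [2], [6]. Closures of sets of secant directions are used for bi-Lipschitz embeddings, for instance in [15].

### B. The minimal dimension problem

Consider
$$\dot x=f(x),\qquad y=h(x),\tag{1}$$
with smooth $f:\mathbb R^n\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R$, and with flow $X(x,t)$. Let $\mathcal O\subset\mathbb R^n$ be compact and invariant in both directions of time. Write $y_x(t)=h(X(x,t))$, and let $Y_{\mathcal O}$ be the set of outputs $y_x$ with $x\in\mathcal O$, restricted to $t\ge0$. We call the system **analytic** if $f$ and $h$ are real-analytic near $\mathcal O$.

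An output is observed on $[0,\tau]$ and must be forecast on $[\tau,\tau+p]$. We ask: *what is the least latent dimension that allows this for every analytic system of dimension $n$?*

Section II gives the lower bound and Section III the matching upper bound. The proofs are in the Appendix.

## II. A LOWER BOUND FOR ALL CONTRACTIONS

### A. Uniform contractions and output predictors

**Definition 1** (after [1]). An **output predictor** of dimension $m$ for $Y\subset Y_{\mathcal O}$ is a pair of continuous maps $G:\mathbb R^m\times\mathbb R\to\mathbb R^m$ and $\psi:\mathbb R^m\to\mathbb R$ with two properties.

- *Contraction.* There are $k,\lambda>0$ such that, for every continuous input $y$, the solutions $Z(z,t,y)$ of $\dot z=G(z,y)$ exist for all $t\ge0$, are unique, and satisfy
$$|Z(z_a,t,y)-Z(z_b,t,y)|\le ke^{-\lambda t}|z_a-z_b|.\tag{2}$$
- *Generation.* The equation $\dot z=g(z):=G(z,\psi(z))$ has unique forward solutions $\mathcal Z(z,t)$. For each $y\in Y$ there is $z_0^y$ with $y(t)=\psi(\mathcal Z(z_0^y,t))$ for all $t\ge0$.

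The forecast is $\hat y(\tau+p)=\psi(\mathcal Z(Z(0,\tau,y),p))$. If $g$ and $\psi$ have Lipschitz constants $L_1$ and $L_2$, then (2) and Grönwall's inequality give the bound of [1, Prop. 1]:
$$|\hat y(\tau+p)-y(\tau+p)|\le kL_2e^{-\lambda\tau+L_1p}|z_0^y|.\tag{3}$$

**Remark 1.** Uniqueness of $\mathcal Z$ is implicit in the notation of [1]. We state it because the forecast is not defined without it. Also, [1] requires (2) for all locally integrable inputs. Asking less strengthens our lower bounds, and the linear contractions of Section III meet the original requirement.

### B. A system that needs $2n+1$ states

The idea is to run the same flow in several disjoint cubes, with a sensor that cannot tell certain faces of different cubes apart. In the space of outputs, the cubes are then glued into a complex that does not fit in $\mathbb R^{2n}$.

*The vector field.* Let $n\ge2$. Split the coordinates into blocks of size two or three. On each block, use the Taylor–Green field
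$$(\sin x_1\cos x_2,\ -\cos x_1\sin x_2)\tag{4}$$
or the field
$$\big(\sin x_1\cos x_2,\ \ \sin x_2\,(\cos x_2\cos x_3-\cos x_1),\ \ -\cos 2x_2\,\sin x_3\big).\tag{5}$$
The resulting $f$ is $2\pi$-periodic in each variable and has zero divergence. Each $f_j$ is a multiple of $\sin x_j$, so the cube $Q=[0,\pi]^n$ and all its faces are invariant.

*The invariant set.* For a label $a=(a_0,\dots,a_n)\in\{0,1,2\}^{n+1}$, define $\kappa(a)\in\{0,\dots,11\}^n$ by
$$\kappa_1\equiv a_0 \pmod 4,\qquad \kappa_1\equiv a_1\pmod 3,\qquad \kappa_j=a_j\quad(j\ge2).$$
For $s\in Q$, write $[s,a]=s+2\pi\kappa(a)$. Let $\mathcal O$ be the set of all these points. It is a union of $3^{n+1}$ disjoint cubes, and $X([s,a],t)=[X(s,t),a]$.

*The sensor.* For $1\le j\le n$, set
$$\rho_0(x)=\prod_{l=1}^n(1+\cos x_l),\qquad \rho_j(x)=1-\cos x_j,$$
$$P_0(x)=\rho_0(x)e^{ix_1/4},\qquad P_j(x)=\rho_j(x)e^{ix_j/3}.$$
We take $h=H\circ P$, where $H$ is a real polynomial on $\mathbb C^{n+1}=\mathbb R^{2n+2}$. Thus $h$ is a trigonometric polynomial in $x/12$.

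For $x,x'\in\mathcal O$, write $x\sim x'$ if $P(x)=P(x')$. The moduli $|P_1|,\dots,|P_n|$ determine $s$, and the argument of a nonzero $P_j$ then determines $a_j$. Hence
$$[s,a]\sim[s',a']\iff s=s'\ \text{ and }\ a_j=a_j'\text{ whenever }\rho_j(s)>0.\tag{6}$$
Each set $\{\rho_j=0\}\cap Q$ is a union of faces, so the flow preserves $\sim$. Equivalent states therefore have the same output at all times. The converse holds for almost every sensor of this form.

**Lemma 1.** *For Lebesgue-almost every $H$ of degree at most $4n+1$, two states of $\mathcal O$ whose outputs agree on a time interval of positive length are equivalent.*

The next lemma is the van Kampen–Flores obstruction for this gluing.

**Lemma 2.** *There is a compact set $\mathcal D\subset\mathcal O^2$ of non-equivalent pairs with the following property. If $F:\mathcal O\to\mathbb R^{2n}$ is continuous and constant on equivalence classes, then $F(x)=F(x')$ for some $(x,x')\in\mathcal D$.*

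**Theorem 1.** *Let $n\ge2$, and consider the system above with $H$ as in Lemma 1.*

1. *If $Y$ contains $y_x$ for almost every $x\in\mathcal O$, then every output predictor for $Y$ has dimension at least $2n+1$.*
2. *For each $p>0$ there is $c>0$ with the following property. For every $\tau>0$, every $m\le2n$, every continuous encoder $E:C([0,\tau])\to\mathbb R^m$ and every decoder $D:\mathbb R^m\times[0,p]\to\mathbb R$,*
$$\sup_{y\in Y_{\mathcal O}}\ \sup_{0\le t\le p}\big|D\big(E(y|_{[0,\tau]}),t\big)-y(\tau+t)\big|\ge c.\tag{7}$$

**Remark 2.** The theorem has the following consequences.

- Part 2 uses neither contraction nor uniqueness of solutions. It covers RNNs, GRUs and Deep KKL models, with continuous or sampled inputs, whenever at most $2n$ numbers are handed to the forecasting phase. The constant $c$ does not depend on the size of the networks or on their training.
- By (6) and Lemma 1, an interior state of $\mathcal O$ is distinguishable from every other state of $\mathcal O$. Part 1 holds even if only these states have to be predicted.
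- Both bounds hold for the outputs of the connected invariant set $[0,24\pi]^n$, which contains $\mathcal O$.
- Suppose the map from observations to forecasts is $\Gamma$-Lipschitz in the supremum norms. If $h$ is replaced by any sensor within $\varepsilon$ of it on $\mathcal O$, observable or not, the triangle inequality gives (7) with $c-(1+\Gamma)\varepsilon$ in place of $c$.

## III. A MATCHING SOLUTION VIA KKL

### A. Lipschitz KKL predictors without observability

Consider the linear contraction
$$G(z,y)=Az+by,\qquad A=-\operatorname{diag}(\mu_1,\dots,\mu_{2n+1}),\qquad b=(1,\dots,1)^\top.\tag{8}$$

**Theorem 2.** *Let (1) be analytic near the compact invariant set $\mathcal O$. There is $\mu_*>0$ such that, for almost every $\mu\in(\mu_*,\infty)^{2n+1}$, some globally Lipschitz $\psi$ makes $(G,\psi)$ an output predictor for $Y_{\mathcal O}$. The states $z_0^y$ can be chosen in a bounded set.*

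By (3), the worst-case error at a fixed horizon then decays exponentially in $\tau$. On the system of Theorem 1, a single latent coordinate thus separates exponential convergence from a fixed positive error.

**Corollary 1.** *For $n\ge2$, the least $m$ such that every analytic system of dimension $n$, on every compact invariant set, has an output predictor of dimension at most $m$ is $2n+1$. This value is the same for arbitrary contractions with continuous readouts and for diagonal linear contractions with globally Lipschitz readouts.*

**Remark 3.** The four benchmark systems of [1] are polynomial, so Theorem 2 applies on all their compact invariant sets. This includes the global attractor of the Lorenz system with $y=x_1$. There, the infinitesimal distinguishability required in [1, Prop. 2] fails at the origin, in the direction $x_3$.

### B. Limitations due to regularity

Neither the regularity obtained nor the regularity assumed in Theorem 2 can be improved in the obvious way, even with nonlinear contractions. Recall that a system is *backward distinguishable* on $\mathcal O$ if distinct states have distinct past outputs.

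**Proposition 1.** *Consider output predictors for $Y_{\mathcal O}$ with $G$ of class $C^1$.*

1. *The oscillator $\dot\zeta=i\omega\zeta$, $\dot\omega=0$, $y=\operatorname{Re}\zeta$, on $\mathcal O=\{|\zeta|\le1,\ 1\le\omega\le2\}\subset\mathbb C\times\mathbb R$, has no such predictor with differentiable $\psi$, in any dimension.*
2. *For each $d\in\{1,2,\dots,\infty\}$, there is a smooth planar system, backward distinguishable on a compact invariant set $\mathcal O$, for which the least dimension of such a predictor with locally Lipschitz $\psi$ is $2d+1$. For $d=\infty$, this means that none exists.*

## IV. CONCLUSION

For analytic systems of dimension $n\ge2$, the dimension $2n+2$ of [1] can be lowered by exactly one, and no nonlinear contraction does better in the worst case. At this dimension, the error bound (3) holds without observability. For merely smooth systems, no function of $n$ bounds the dimension of a $C^1$ contraction with a Lipschitz readout.

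Theorem 1 uses states that are indistinguishable, although they form a null set. It makes no claim about systems that are observable on all of $\mathcal O$, nor about mean-square error. Our proofs also give no explicit value for $c$ or for the Lipschitz constant in Theorem 2.

## V. APPENDIX

We use the following standard observation twice.

**Lemma 3.** *Let $M$ be a second countable smooth manifold of dimension less than $r$, let $\Omega\subset\mathbb R^\nu$ be open, and let $\Phi:M\times\Omega\to\mathbb R^r$ be $C^1$. For almost every $\theta\in\Omega$, there is no $\xi\in M$ such that $\Phi(\xi,\theta)=0$ and $\partial_\theta\Phi(\xi,\theta)$ has rank $r$.*

*Proof.* The pairs $(\xi,\theta)$ with both properties form a $C^1$ manifold of dimension $\dim M+\nu-r<\nu$. Its projection to $\Omega$ is a null set. ∎

### A. Proof of Lemma 1

We first check that $f$ has finitely many zeros in $Q$. The zeros of (4) are the vertices and the center of the square. Consider a zero of (5). If $\cos x_2=0$, then $\cos x_1=0$ and $\sin x_3=0$. Otherwise $\sin x_1=0$. The second component then gives either $\sin x_2=0$ or $|\cos x_2\cos x_3|=1$, and the latter also forces $\sin x_2=0$. The third component then gives $\sin x_3=0$. Both cases leave finitely many points.

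For a non-equivalent pair of equilibria, the outputs agree only when $H$ lies in a hyperplane. We discard these finitely many hyperplanes.

Now let $x\not\sim x'$, where $x$ is not an equilibrium. The map $P$ is injective on each cube, and $P(x)\ne P(x')$. So there are small rational times $t_1,\dots,t_{2n+1}$ such that the points $P(X(x,t_l))$ are distinct from one another and from all the points $P(X(x',t_{l'}))$. Polynomials of degree at most $4n+1$ interpolate arbitrary values at up to $4n+2$ points. Hence the smooth map
$$\Phi(x,x',H)=\big(y_x(t_l)-y_{x'}(t_l)\big)_{1\le l\le 2n+1},$$
which is linear in $H$, has rank $2n+1$ in $H$ at this pair.

Apply Lemma 3, with $M=\mathbb R^{2n}$, to each of the countably many tuples of rational times. For almost every $H$, no non-equivalent pair has $y_x\equiv y_{x'}$. Outputs are analytic in time, so two distinct outputs cannot agree on an interval. ∎

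### B. Proof of Lemma 2

*Step 1: the quotient.* The functions $\rho_0,\dots,\rho_n$ are nonnegative and have no common zero. We claim that $\sigma=(\rho_0,\dots,\rho_n)/\sum_j\rho_j$ maps $Q$ bijectively onto the standard $n$-simplex.

Use the coordinates $u_j=1-\cos s_j\in[0,2]$. A preimage of $(\beta_0,\dots,\beta_n)$ corresponds to a number $r>0$ such that
$$u_j=r\beta_j\le2\quad(1\le j\le n),\qquad \prod_{j=1}^n(2-r\beta_j)-r\beta_0=0.$$
If $\beta_0=1$, the only solution is $r=2^n$. Otherwise, the left side of the last equation decreases strictly from $2^n$ to a nonpositive value as $r$ runs over $[0,2/\max_{j\ge1}\beta_j]$. It therefore has exactly one zero, which proves the claim.

Let $J$ be the set of nonnegative $(n+1)\times3$ arrays with total sum $1$ and at most one nonzero entry in each row. This is the van Kampen–Flores complex, the join of $n+1$ three-point sets. Define $q:\mathcal O\to J$ by letting row $j$ of $q([s,a])$ have the entry $\sigma_j(s)$ in column $a_j$ and zeros elsewhere.

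The map $q$ is continuous and onto. By (6), its fibers are the equivalence classes. Let $\mathcal D$ be the set of pairs $(x,x')$ for which $q(x)$ and $q(x')$ have disjoint supports. It is the zero set of $\langle q(x),q(x')\rangle$, hence compact, and it contains no equivalent pair.

*Step 2: Flores' argument.* Since $\mathcal O$ is compact, $q$ is a quotient map. So $F=\bar F\circ q$ with $\bar F$ continuous on $J$. On the cone over $J$, define the continuous map
$$\hat F(rw)=\big(r,\ r\bar F(w)\big)\in\mathbb R^{2n+1},\qquad r\ge0,\ w\in J.$$

The $(n+1)\times3$ arrays with zero row sums form a space of dimension $2n+2$. For $v$ in its unit sphere, let $w(v)$ be obtained by subtracting from each row its median. The map $v\mapsto w(v)$ is continuous, odd and nowhere zero. Each row of $w(v)$ has at most one positive and at most one negative entry. So its positive and negative parts $w^\pm(v)$ lie in the cone over $J$.

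The map $v\mapsto\hat F(w^+(v))-\hat F(w^-(v))$ is continuous and odd from $S^{2n+1}$ to $\mathbb R^{2n+1}$. By the Borsuk–Ulam theorem, it has a zero. There, $w^+$ and $w^-$ have the same total sum $r$, which is positive because $w\neq0$, and $\bar F(w^+/r)=\bar F(w^-/r)$. These two points of $J$ have disjoint supports. Any preimages under $q$ form the required pair. ∎

### C. Proof of Theorem 1

A map into $\mathbb R^m$ with $m\le2n$ is regarded as a map into $\mathbb R^{2n}$.

*Part 1.* Suppose that $(G,\psi)$ is an output predictor for $Y$ with $m\le2n$. For $x\in\mathcal O$ and $\tau\ge0$, set
$$T_\tau(x)=Z(0,\tau,y_{X(x,-\tau)}).$$
This is continuous in $(\tau,x)$, because solutions of a continuous differential equation with uniqueness depend continuously on parameters. It is also constant on equivalence classes. We have
$$T_{\tau+t}(x)=Z\big(T_t(X(x,-\tau)),\tau,y_{X(x,-\tau)}\big).\tag{9}$$
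For $0\le t\le1$, inequality (2) therefore gives
$$|T_{\tau+t}(x)-T_\tau(x)|\le ke^{-\lambda\tau}\max_{0\le t'\le1}\max_{\mathcal O}|T_{t'}|.$$
Hence $T_\tau$ converges uniformly as $\tau\to\infty$. Its limit $T$ is continuous and constant on classes. Letting $t\to\infty$ in (9) and renaming the variables gives
$$T(X(x,t))=Z(T(x),t,y_x),\qquad t\ge0.\tag{10}$$

We next show that $\psi\circ T=h$ on $\mathcal O$. The flow preserves volume. By Poincaré's recurrence theorem, for almost every $x$ there are times $t_j\to\infty$ with $X(x,t_j)\to x$. Take such an $x$ with $y_x\in Y$, and put $z(t)=\mathcal Z(z_0^{y_x},t)$.

Since $\psi(z(t))=y_x(t)$, the curve $z$ solves $\dot z=G(z,y_x)$. By (2) and (10), $z(t)-T(X(x,t))\to0$, so $z(t_j)\to T(x)$. Passing to the limit in $\psi(z(t_j))=h(X(x,t_j))$ gives $\psi(T(x))=h(x)$. These points $x$ have full measure, so they are dense in $\mathcal O$. By continuity, the identity holds on all of $\mathcal O$.

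By (10), the curve $t\mapsto T(X(x,t))$ therefore solves $\dot z=g(z)$ for every $x\in\mathcal O$. Uniqueness gives
$$y_x(t)=\psi(\mathcal Z(T(x),t)),\qquad t\ge0.$$
Lemma 2 provides $x\not\sim x'$ with $T(x)=T(x')$. Their outputs agree for all $t\ge0$, which contradicts Lemma 1.

*Part 2.* By Lemma 1 and compactness,
$$c=\tfrac12\min_{(x,x')\in\mathcal D}\ \max_{0\le t\le p}|y_x(t)-y_{x'}(t)|$$
is positive. The map $F(x)=E(y_{X(x,-\tau)}|_{[0,\tau]})$ is continuous and constant on classes. By Lemma 2, $F(x)=F(x')$ for some $(x,x')\in\mathcal D$.

The experiments started at $X(x,-\tau)$ and $X(x',-\tau)$ thus receive the same forecast. At some time in $[\tau,\tau+p]$, their true values differ by at least $2c$. One of the two errors is then at least $c$. ∎

### D. Proof of Theorem 2

We use three classical facts. The ring of germs of real-analytic functions at a point is Noetherian. The closure of a semianalytic set is semianalytic and has the same dimension. A semianalytic set of dimension at most $e$ is a countable union of analytic submanifolds of dimension at most $e$. The last two facts are due to Łojasiewicz; see [16, §2].

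After a cutoff away from $\mathcal O$, we may assume that $f$ has compact support. Let $U$ be an open neighborhood of $\mathcal O$ on which $f$ and $h$ are analytic.

*Step 1: differences of outputs solve a linear equation.* On $U^2$, set
$$\Delta_j(x,x')=L_f^jh(x)-L_f^jh(x').$$
At each point of $\mathcal O^2$, the increasing chain of ideals of germs $(\Delta_0,\dots,\Delta_j)$ stabilizes. So on a neighborhood of that point, for some $N\ge1$,
$$\Delta_N=\sum_{j<N}\alpha_j\Delta_j\tag{11}$$
with analytic coefficients. Differentiating along the field $(f(x),f(x'))$ gives a relation of the same form for every larger $N$, on the same neighborhood.

By compactness and a partition of unity, (11) holds on all of $\mathcal O^2$, with a single $N$ and with smooth compactly supported functions $\alpha_j:\mathbb R^{2n}\to\mathbb R$. Write $\Delta=(\Delta_0,\dots,\Delta_{N-1})$.

For $\xi=(x,x',v)\in\mathbb R^{2n}\times\mathbb R^N$, let $\eta_\xi$ be the solution of
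$$\eta^{(N)}(t)=\sum_{j<N}\alpha_j\big(X(x,t),X(x',t)\big)\,\eta^{(j)}(t),\qquad \big(\eta,\dots,\eta^{(N-1)}\big)(0)=v.$$
It is linear in $v$. By (11) and the invariance of $\mathcal O$,
$$y_x-y_{x'}=\eta_{(x,x',\Delta(x,x'))}\qquad\text{for }x,x'\in\mathcal O.\tag{12}$$

The coefficients of this equation are bounded. Their derivatives in $(x,x')$ grow at most exponentially in $|t|$, uniformly in $(x,x')$. Grönwall's inequality therefore gives $C,\mu_*>0$ with
$$|\eta_\xi(t)|+|\partial_\xi\eta_\xi(t)|\le C(1+|v|)e^{\mu_*|t|}.$$
For $s>\mu_*$, define
$$W(\xi,s)=\int_{-\infty}^0e^{st}\eta_\xi(t)\,dt.$$
The function $W$ and all its derivatives in $s$ are $C^1$ in $(\xi,s)$, and $W$ is analytic in $s$. If $v\neq0$, then $\eta_\xi$ does not vanish identically on $(-\infty,0]$. By injectivity of the Laplace transform, $W(\xi,\cdot)$ is then not identically zero, so each of its zeros has finite order.

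*Step 2: a compact set of directions.* Choose a finite union of closed cubes $K$ with $\mathcal O\subset K\subset U$. Let
$$S=\Big\{(x,x',v):\ x,x'\in K,\ \ \Delta(x,x')\ne0,\ \ v=\frac{\Delta(x,x')}{|\Delta(x,x')|}\Big\}.$$
This set is semianalytic, since over $K^2$ it is described by
$$|v|^2=1,\qquad v_i\Delta_j=v_j\Delta_i\ \text{ for all }i,j,\qquad v\cdot\Delta>0.$$
It lies in an analytic graph over an open subset of $\mathbb R^{2n}$, so its dimension is at most $2n$. Its closure $\bar S$ is therefore compact and is a countable union of manifolds $M$ of dimension at most $2n$. Also, $|v|=1$ on $\bar S$.

*Step 3: choice of the poles.* Call $\mu\in(\mu_*,\infty)^{2n+1}$ *bad* if some $\xi\in\bar S$ satisfies $W(\xi,\mu_i)=0$ for all $i$. In that case, let $M$ be one of the manifolds containing $\xi$, and let $r_i\ge1$ be the order of the zero of $W(\xi,\cdot)$ at $\mu_i$. The $C^1$ map
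$$(\xi',\mu')\longmapsto\big(\partial_s^{\,r_i-1}W(\xi',\mu'_i)\big)_{1\le i\le 2n+1},\qquad \xi'\in M,$$
vanishes at $(\xi,\mu)$. Its derivative in $\mu'$ at that point is diagonal and invertible. There are countably many choices of $M$ and $(r_i)$, so Lemma 3 shows that the bad vectors form a null set.

Fix a vector $\mu$ that is not bad. By compactness of $\bar S$, there is $\gamma>0$ such that
$$\big|\big(W(\xi,\mu_i)\big)_i\big|\ge\gamma\qquad\text{for all }\xi\in\bar S.\tag{13}$$

*Step 4: the readout.* Define $T:\mathcal O\to\mathbb R^{2n+1}$ by
$$T_i(x)=\int_{-\infty}^0e^{\mu_it}y_x(t)\,dt.$$
By (12), (13) and linearity in $v$,
$$|T(x)-T(x')|\ge\gamma|\Delta(x,x')|\ge\gamma|h(x)-h(x')|\qquad\text{for all }x,x'\in\mathcal O.$$
When $\Delta(x,x')=0$, these inequalities are trivial.

So $\psi(T(x))=h(x)$ defines a $(1/\gamma)$-Lipschitz function on $T(\mathcal O)$. McShane's formula extends it with the same constant:
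$$\psi(z)=\min_{x\in\mathcal O}\big(h(x)+\gamma^{-1}|z-T(x)|\big).$$
The curve $z(t)=T(X(x,t))$ satisfies $\psi(z(t))=y_x(t)$ and
$$\dot z=Az+by_x=Az+b\psi(z).$$
The right side is globally Lipschitz, so solutions are unique. Since $A$ is Hurwitz, (2) holds. Thus $(G,\psi)$ is an output predictor, with $z_0^{y_x}=T(x)$ in the bounded set $T(\mathcal O)$. ∎

### E. Proof of Proposition 1

*Linearization.* Let $(G,\psi)$ be an output predictor with $G$ of class $C^1$. For the input $y=0$, the flow at a large time is a strict contraction that commutes with the flow at all other times. Its unique fixed point $z_*$ is therefore an equilibrium. Set
$$A=\partial_zG(z_*,0),\qquad b=\partial_yG(z_*,0).$$
Differentiating (2) at $z_*$ gives $\|e^{At}\|\le ke^{-\lambda t}$, so $A$ is Hurwitz.

Let $V$ be a finite-dimensional space of smooth $\Theta$-periodic signals. For $u\in V$, an iterate of $z\mapsto Z(z,\Theta,u)$ is a strict contraction. This map thus has a unique fixed point $R(u)$, which attracts all its orbits, and $R(0)=z_*$. Since $I-e^{A\Theta}$ is invertible, the implicit function theorem shows that $R$ is differentiable at $0$, with derivative
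$$\Lambda u=(I-e^{A\Theta})^{-1}\int_0^\Theta e^{A(\Theta-t)}bu(t)\,dt=\int_{-\infty}^0e^{-At}bu(t)\,dt.$$
If $u\in V$ is an output, then $\psi(Z(z_0^u,j\Theta,u))=u(0)$ for every integer $j\ge0$. Letting $j\to\infty$ gives
$$\psi(R(u))=u(0).\tag{14}$$

*Part 1.* Fix $\omega\in[1,2]$ and let $V=\operatorname{span}(\cos\omega t,\sin\omega t)$. Every small $u\in V$ is an output. If $\psi$ has a derivative $\ell$ at $z_*$, then (14) gives $\ell\Lambda u=u(0)$ on $V$. Equivalently,
$$\ell\,(i\omega I-A)^{-1}b=1.$$
This holds for all $\omega\in[1,2]$. The left side is a rational function of $\omega$ that tends to zero at infinity, a contradiction.

*Part 2: construction.* Let $V_e$ be the space of real trigonometric polynomials of degree at most $e$, with the supremum norm. For each integer $e$ with $1\le e\le d$, choose a countable dense subset of its unit sphere whose elements have nonzero first harmonic. List all the chosen elements in a sequence $(u_l)_{l\ge1}$ in which each occurs infinitely often.

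Choose smooth functions $\chi_l$ with disjoint compact supports in $(0,\infty)$ and $\chi_l(1/l)=1$. Set
$$\dot\zeta=i\zeta,\qquad h(re^{i\theta})=\sum_l\varepsilon_l\chi_l(r)u_l(\theta),\qquad \mathcal O=\{0\}\cup\bigcup_l\{|\zeta|=1/l\}.$$
Here $\varepsilon_l$ decreases strictly to zero, fast enough that the $l$-th term has $C^l$ norm at most $2^{-l}$. Then $h$ is smooth.

The outputs are $0$ and the signals $\varepsilon_lu_l(\theta+\cdot)$. The amplitude determines $l$, and the first harmonic then determines $\theta$ modulo $2\pi$. The system is therefore backward distinguishable on $\mathcal O$.

*Part 2: lower bound.* Suppose that $\psi$ is $L$-Lipschitz near $z_*$, and fix an integer $e$ with $1\le e\le d$. Let $u$ be one of the elements chosen in $V_e$. For the infinitely many $l$ with $u_l=u$, equation (14) gives
$$\varepsilon_l|u(0)|=|\psi(R(\varepsilon_lu))-\psi(R(0))|\le L\varepsilon_l|\Lambda u|+o(\varepsilon_l).$$
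Hence $|u(0)|\le L|\Lambda u|$. By density and homogeneity, this holds on all of $V_e$.

Every element of $\ker\Lambda\subset V_e$ thus vanishes at $0$. Integration by parts gives $\Lambda\dot u=A\Lambda u+bu(0)$, so this kernel is also closed under differentiation. Its elements therefore have all their derivatives zero at $0$, and the kernel is trivial. It follows that $m\ge\dim V_e=2e+1$. This proves the lower bound, including the case $d=\infty$.

*Part 2: upper bound.* For finite $d$, the space $V_d$ is the set of outputs of an observable linear system $\dot z=Bz$, $y=Cz$, of dimension $2d+1$. Choose $b$ such that $B-bC$ is Hurwitz. Then $G(z,y)=(B-bC)z+by$ and $\psi(z)=Cz$ form an output predictor for $Y_{\mathcal O}\subset V_d$. ∎
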